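# Decoupling spectral and non-separable column penalties, with the exact risk of double fused Lasso regression for Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A coefficient matrix is often estimated by adding to the nuclear norm a second penalty, such as the fused Lasso, on each column. We prove that such problems decouple for $m\times q$ matrices with $m=O(q)$ and $q\to\infty$. The optimal value and the law of a column of the estimator are determined by a one-column problem and a purely spectral problem, which share only two covariance matrices. The column penalty can be any even, convex, $O(\sqrt q)$-Lipschitz function, with no separability or locality assumed. The loss must be smooth, symmetric and strongly convex, with a gradient that is Lipschitz in independent Gaussian column data. We deduce a variational formula for the exact asymptotic risk of double fused Lasso regression, for Gaussian designs and noise, Gaussian factor loadings and $n\asymp q^2$. Under nondegeneracy conditions we also obtain its sharp threshold for noiseless recovery.

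**MSC2020 subject classifications:** Primary 62J07, 60B20; secondary 90C25.
**Keywords and phrases:** Fused Lasso, matrix-variate regression, nuclear norm, exact asymptotics, state evolution.

## 1. Introduction

Features measured repeatedly over time, such as hourly weather readings, form a matrix with one row per time point. Zhou and Li [24] relate such a predictor $X_i\in\mathbb R^{m\times q}$ and ordinary covariates $z_i\in\mathbb R^p$ to a response by

$$y_i=\langle X_i,B^*\rangle+\langle z_i,\gamma^*\rangle+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

When $B^*$ has low rank and is piecewise constant in time, Li, Kong and Su [12] combine the nuclear norm with the fused Lasso [23]. Their double fused Lasso matrix regression (DFMR) estimator solves

$$\min_{B,\gamma}\ \frac12\sum_{i=1}^n\big(y_i-\langle X_i,B\rangle-\langle z_i,\gamma\rangle\big)^2+\lambda_1\|B\|_*+\lambda_2\|DB\|_1+P(\gamma). \tag{1.2}$$

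Here $D$ takes differences of consecutive rows, and $P(\gamma)=\lambda_3\|\gamma\|_1+\lambda_4\|D\gamma\|_1$. Their simulations show large gains from using both matrix penalties. Their risk bound cannot measure these gains, since it needs $n\ge mq$ and has the leading order $(mq+p)/n$ of least squares. We ask what the risk is exactly, and how the two penalties act on each other.

For a single penalty the answer is known. Gaussian comparison and message passing reduce regression to denoising with the same penalty [3, 14, 22], and the denoising risk has been computed for the nuclear norm [6] and for total variation [7]. For a sum of penalties, the reduction leaves a denoiser that is hard to analyze. The literature on simultaneous structures provides lower bounds [17] and numerical estimates [10]. Exact results are available when a uniformly random rotation is inserted between the two structures [2], but (1.2) contains no such rotation.

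The closest work without a rotation concerns entrywise constraints. Feige and Grinberg [8] studied the Lovász theta function of a random graph under unproved freeness assumptions. Potechin and Xu [18] then determined its asymptotic value by an iterative construction with graph matrices; see also [1, 5]. Graph matrices are polynomials in individual entries. For non-separable maps, Lovig, Wang and Fan [13] prove universality of message passing under a structural condition on the maps, which they verify for several classes.

In this paper we treat a spectral penalty together with an arbitrary even convex Lipschitz penalty on the columns. We assume $m=O(q)$ and a smooth, strongly convex loss driven by independent Gaussian columns (Conditions 1–3).

* Theorem 2.1 is a variational formula for the optimal value, the law of a whole column and the singular values of the estimator. In it the two penalties meet only through two $m\times m$ matrices.
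* Theorem 2.2 describes the optimum by state equations, which are solvable whenever the penalties are smooth. Seen from one column, the spectral penalty is then a generalized ridge penalty plus independent Gaussian noise.
* Theorems 3.1 and 3.2 give the exact risk of DFMR and, under nondegeneracy conditions, its recovery threshold. They assume Gaussian designs and Gaussian loadings. They allow $n<mq$ and rank proportional to $q$.

We are not aware of an earlier result of this kind for general non-separable penalties. The main difficulty is that a function of a whole column cannot be handled by a central limit theorem for finitely many entries. We show that all flattenings of the Hermite tensors of any Lipschitz map are bounded, and develop a calculus for graphs that carry such tensors. This yields a central limit theorem for an entire column in Wasserstein distance.

Section 2 states the decoupling theorems, and Section 3 applies them to DFMR. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

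We write $\|\cdot\|$ for the Euclidean norm. The Frobenius, spectral, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|_F,\|\cdot\|_2,\|\cdot\|_*,\|\cdot\|_1$. Singular values are $\sigma_i(\cdot)$, and $W_1,W_2$ are Wasserstein distances. All objects may depend on $q$, and limits are taken as $q\to\infty$. The integer $K$ is fixed, and $c,C$ are positive constants independent of $q$. A matrix is *bounded* if its spectral norm is $O(1)$.

## 2. The decoupled problem

### 2.1. Model reformulation

Let $\xi,\xi_1,\dots,\xi_q$ be independent $N(0,I_M)$ vectors. Let $\hat U$ minimize

$$\mathcal L(U)=f(U)+\sum_{j=1}^q g(u_j;\xi_j),\qquad g(u;\xi)=\ell(u;\xi)+h(u), \tag{2.1}$$

over $U=(u_1,\dots,u_q)\in\mathbb R^{m\times q}$. We impose three conditions.

**Condition 1.** We have $m,M\le Kq$ and
$$f(U)=q\sum_{k=1}^K\sum_i\varphi_k\big(\sigma_i(H_kU)/\sqrt q\big).$$
The $H_k$ are deterministic $m\times m$ matrices with $\|H_k\|_2\le K$. The $\varphi_k$ are even, convex and $K$-Lipschitz, with $\varphi_k(0)=0$.

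**Condition 2.** The function $h:\mathbb R^m\to\mathbb R$ is even, convex and $K\sqrt q$-Lipschitz.

**Condition 3.** The gradient $\nabla_u\ell$ is an odd $K$-Lipschitz function of $(u,\xi)$. The Hessian $\nabla_u^2\ell$ is continuous and satisfies $\nabla^2_u\ell\succeq I/K$. Also $E|\ell(0;\xi)|<\infty$.

Condition 1 includes $f=\lambda\sqrt q\|\cdot\|_*$, and Condition 2 includes $h=\lambda\|D\cdot\|_1$. These scalings make each part of $\mathcal L$ of order $q^2$. Condition 3 includes $\ell=\frac12\|u-y(\xi)\|^2$ for any odd $O(1)$-Lipschitz map $y$.

### 2.2. Variational formula

A *column scheme* is a pair $(a,b)$ of random vectors in $\mathbb R^m$. The vector $a$ is centered Gaussian and independent of $\xi$. The vector $b$ is a square integrable function of $(a,\xi)$ with $E\,ba^{\rm T}=0$.

A *spectral scheme* is a pair $(\mathsf A,\mathsf B)$ of random $m\times q$ matrices. The columns of $\mathsf B$ are i.i.d. centered Gaussian vectors. The matrix $\mathsf A$ is a square integrable function of $\mathsf B$ with $E\,\mathsf A\mathsf B^{\rm T}=0$.

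The two schemes form a *matched pair* if

$$E\,aa^{\rm T}=q^{-1}E\,\mathsf A\mathsf A^{\rm T},\qquad E\,bb^{\rm T}=q^{-1}E\,\mathsf B\mathsf B^{\rm T}. \tag{2.2}$$

Thus the part of the estimator that one penalty shapes appears as Gaussian noise to the other. Define

$$\mathcal V=\inf_{\text{matched pairs}}\big\{E\,g(a+b;\xi)+q^{-1}E f(\mathsf A+\mathsf B)\big\}. \tag{2.3}$$

We call the expression in braces the *cost* of the pair.

**Theorem 2.1.** *Under Conditions 1–3, $E\min\mathcal L=q\mathcal V+o(q^2)$. Every matched pair of cost $\mathcal V+o(q)$ satisfies*

$$W_2\big((\hat u_1,\xi_1),(a+b,\xi)\big)=o(\sqrt q) \tag{2.4}$$

*and, for every fixed Lipschitz function $\varphi$,*

$$E\sum_i\varphi\big(\sigma_i(\hat U)/\sqrt q\big)=E\sum_i\varphi\big(\sigma_i(\mathsf A+\mathsf B)/\sqrt q\big)+o(q). \tag{2.5}$$

In particular, if the target columns are $s(\xi_j)$ with $s$ odd and $O(1)$-Lipschitz, the squared Frobenius risk is $qE\|a+b-s(\xi)\|^2+o(q^2)$.

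### 2.3. State equations

Take $m\times m$ matrices $\Gamma_1,\Sigma_1,\Sigma_2\succeq0$ and $\Gamma_2\succ0$, and put $\chi=(\Gamma_1+\Gamma_2)^{-1}$. Let $w\sim N(0,\Sigma_1)$ be independent of $\xi$, and let $R$ have $q$ i.i.d. $N(0,\Sigma_2)$ columns. Define

$$
\begin{aligned}
u(w,\xi)&=\arg\min_u\{g(u;\xi)+\tfrac12u^{\rm T}\Gamma_1u-w^{\rm T}u\},\\
U(R)&=\arg\min_U\{f(U)+\tfrac12\langle U,\Gamma_2U\rangle-\langle R,U\rangle\}.
\end{aligned}\tag{2.6}
$$

The *state equations* for these minimizers are

$$E\,uw^{\rm T}=\chi\Sigma_1,\qquad q^{-1}E\,UR^{\rm T}=\chi\Sigma_2,\qquad E\,uu^{\rm T}=q^{-1}E\,UU^{\rm T}=\chi(\Sigma_1+\Sigma_2)\chi. \tag{2.7}$$

**Theorem 2.2.** *Assume Conditions 1–3.*

*(a) Every solution of (2.7) gives a matched pair of cost $\mathcal V$, with $a+b=u(w,\xi)$ and $\mathsf A+\mathsf B=U(R)$.*

*(b) If $f$ and $h$ have continuous Hessians of spectral norm $O(1)$, then (2.7) has a solution in bounded matrices.*

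## 3. Risk of DFMR

### 3.1. Noisy observations

**Condition 4.** We have $m\le Kq$, $q^2/K\le n\le Kq^2$ and $p\le Kn$. The entries of the $X_i$ and $z_i$ are i.i.d. $N(0,1/n)$. The errors are independent $N(0,\sigma^2)$ variables, independent of the design, with $\sigma>0$ fixed.

**Condition 5.** We have $B^*=\Theta\Omega$, where $\Theta\in\mathbb R^{m\times r}$ is deterministic, $r\le m$ and $\|\Theta\|_2\le K$. The loadings $\Omega\in\mathbb R^{r\times q}$ are standard Gaussian and independent of the design and errors. The vector $\gamma^*$ is deterministic, with $\|\gamma^*\|^2\le Kn$.

**Condition 6.** We have $\lambda_1/\sqrt q,\lambda_3\in[1/K,K]$ and $\lambda_2,\lambda_4\in[0,K]$.

Under Condition 5, $B^*$ has rank at most $r$ and jumps only where $\Theta$ does.

Given $\tau$ and $\theta$, consider (2.3) with $\xi=(\zeta,e)\in\mathbb R^{r+m}$ and

$$f=\theta\lambda_1\|\cdot\|_*,\qquad g(u;\xi)=\tfrac12\|u-\Theta\zeta-\tau e\|^2+\theta\lambda_2\|Du\|_1 .$$

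Let $u_{\tau,\theta}=a+b$ come from any matched pair of cost at most $\mathcal V+1$. Let $\gamma_{\tau,\theta}=\mathrm{Prox}_{\theta P}(\gamma^*+\tau e')$ with $e'\sim N(0,I_p)$, where $\mathrm{Prox}_F(y)$ minimizes $\frac12\|y-\cdot\|^2+F$. Put

$$\rho_B=\frac qnE\|u_{\tau,\theta}-\Theta\zeta\|^2,\quad \rho_\gamma=\frac1nE\|\gamma_{\tau,\theta}-\gamma^*\|^2,\quad \kappa=\frac{qE\langle e,u_{\tau,\theta}\rangle+E\langle e',\gamma_{\tau,\theta}\rangle}{n}.$$

**Theorem 3.1.** *Under Conditions 4–6 there are $\tau,\theta$, bounded away from zero and infinity, such that*

$$\tau^2=\sigma^2+\rho_B+\rho_\gamma+o(1),\qquad \tau/\theta=\tau-\kappa+o(1). \tag{3.1}$$

*For every such choice and every solution $(\hat B,\hat\gamma)$ of (1.2),*

$$n^{-1}\|\hat B-B^*\|_F^2-\rho_B\to0,\qquad n^{-1}\|\hat\gamma-\gamma^*\|^2-\rho_\gamma\to0\qquad\text{in probability}.$$

### 3.2. Noiseless observations

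Now take $p=0$ and $\sigma=0$, and consider

$$\min_B\ \lambda_1\|B\|_*+\lambda_2\|DB\|_1\quad\text{subject to}\quad\langle X_i,B\rangle=y_i,\quad i=1,\dots,n. \tag{3.2}$$

For a sufficiently large constant $\nu_0=\nu_0(K)$, put

$$N_\tau=\inf_{0\le\nu\le\nu_0}q\tau^{-2}E\|u_{\tau,\nu\tau}-\Theta\zeta\|^2 .$$

**Theorem 3.2.** *Assume Conditions 4–6 with $p=0$ and $\sigma=0$. Suppose that $1/K\le r/q\le1-1/K$, that $\sigma_r(\Theta)\ge1/K$, and that each nonzero row of $D\Theta$ has norm at least $1/K$. Fix $\delta>0$ and then a sufficiently small $\tau>0$. The probability that $B^*$ is the unique solution of (3.2) tends to one if $n\ge N_\tau+\delta q^2$, and to zero if $n\le N_\tau-\delta q^2$.*

## 4. Examples

Condition 2 covers trend filtering of fixed order, total variation on graphs of bounded degree, and sorted $\ell_1$ norms with bounded weights. It also covers $\sqrt q$ times the distance to any symmetric convex set. If each column is a $\sqrt m\times\sqrt m$ slice of a tensor, it covers $m^{1/4}$ times the nuclear norm of the slice.

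Symmetry can reduce (2.7) to four scalar equations. Let $f=\lambda\sqrt q\|\cdot\|_*$, $\ell=\frac12\|u-y(\xi)\|^2$ and $m\le q$. Suppose that $h$ and the law of $y$ are invariant under a group of orthogonal matrices that commutes only with scalars. For isotropic Gaussian $y$, this holds for the sorted $\ell_1$ norm and for the slice penalty.

Take $\Gamma_i=c_iI$ and $\Sigma_i=s_iI$ with $s_i>0$. Then $U(R)$ is given by singular value thresholding, and (2.7) becomes

$$\frac1{c_1+c_2}=\frac{E\langle w,u\rangle}{ms_1}=\frac1{c_2}\int t\Big(t-\frac\lambda{\sqrt{s_2}}\Big)_+\varrho(dt),$$

$$\frac{s_1+s_2}{(c_1+c_2)^2}=\frac{E\|u\|^2}m=\frac{s_2}{c_2^2}\int\Big(t-\frac\lambda{\sqrt{s_2}}\Big)_+^2\varrho(dt).$$

Here $\varrho$ is the mean singular value law of an $m\times q$ matrix with i.i.d. $N(0,1/q)$ entries. The fused Lasso has no such symmetry, which is why we work with matrices.

## 5. Concluding remarks

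Under Conditions 1–3, a spectral penalty and a column penalty interact only through second moments. The result is asymptotic, and we give no rate. For DFMR it is mainly informative when the rank is proportional to $q$, and the formula is variational rather than in closed form. We do not treat deterministic loadings, correlated designs or the logistic model of [12].

## Appendix A: Appendix

Tensor orders, graphs, polynomial degrees and the number of terms in a finite sum never depend on $q$.

### A.1. Tame tensors

We call the indices of a tensor its *legs*. A *flattening* views the tensor as a matrix by splitting its legs into two nonempty sets. A deterministic tensor with at least two legs, each of dimension $O(q)$, is *tame* if all its flattenings are bounded. A tame tensor has Frobenius norm $O(\sqrt q)$. Bounded matrices and the diagonal tensors $1\{j_1=\dots=j_k\}$ are tame.

Contracting two tame tensors along one or more pairs of legs gives a tame tensor, provided that each keeps a free leg. Indeed, in any flattening of the result, one factor has a free leg on the input side and the other has one on the output side. The flattening is therefore $(I\otimes T')(T\otimes I)$ for flattenings $T,T'$ of the factors.

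The next lemma is similar in spirit to the moment bounds for Poincaré measures in [11].

**Lemma A.1.** *Let $\psi$ be an $O(1)$-Lipschitz map between spaces of dimension $O(q)$, and let $z$ be standard Gaussian. Then $T_d=E\nabla^d\psi(z)$ is tame for every $d\ge1$.*

*Proof.* We interpret $T_d$ as $E[\psi(z)\otimes \mathrm{He}_d(z)]$, with $\mathrm{He}_d$ the Hermite tensor. By approximation we may assume that $\psi$ is smooth with bounded derivatives. We use induction on $d$.

Consider a flattening with the output leg and $l$ input legs on one side, and $k=d-l\ge1$ legs on the other. Let $S$ be a tensor indexed by the first side, symmetric in the input legs, with $\|S\|_F=1$. Put $Q=S[\mathrm{He}_l(z)]$ and $v=\nabla\psi^{\rm T}Q$. Then $E\|v\|^2=O(1)$, so Bessel's inequality gives $\|E\nabla^{k-1}v\|_F=O(1)$.

By Leibniz's rule and Gaussian integration by parts, $E\nabla^{k-1}v$ equals $T_d[S]$ plus terms in which $i\ge1$ derivatives fall on $Q$. Such a term contracts $S$ with the output leg and $l-i$ input legs of $T_{d-2i}$. It leaves $k-i\ge1$ legs of $T_{d-2i}$ free, so its norm is $O(1)$ by induction. Hence $\|T_d[S]\|_F=O(1)$. □

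We also use the smoothing $\Phi_\epsilon(y)=E\Phi(y+\epsilon z)$ for fixed $\epsilon>0$. Bessel's inequality, applied to first derivatives, gives for every $k\ge1$

$$
\begin{aligned}
\sup\|\nabla\Phi\|_F=O(\sqrt q)&\ \Longrightarrow\ \sup\|\nabla^k\Phi_\epsilon\|_F=O(\sqrt q),\\
\Phi\text{ is }O(1)\text{-Lipschitz}&\ \Longrightarrow\ \nabla^k\Phi_\epsilon\text{ is }O(1)\text{-Lipschitz in }\|\cdot\|_F .
\end{aligned}\tag{A.1}
$$

### A.2. Networks

Let $G$ be a standard Gaussian matrix with $q$ columns and $O(q)$ rows. Write $:\!Q\!:$ for the Wick ordering of a polynomial in $G$, and set $:\!Q\!:\diamond:\!Q'\!:\ =\ :\!QQ'\!:$. We use two standard facts [9].

* (Wick's formula.) A product of two Wick monomials is a sum over partial matchings between their factors. Matched factors are replaced by their covariance, and the others are Wick ordered.
* A Wick ordered homogeneous polynomial of degree $d$ has $L^2$ norm at most $\sqrt{d!}$ times the Frobenius norm of its coefficient array.

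The following objects extend graph matrices [1]. A *network* $\alpha$ is a bipartite multigraph on $|\alpha|$ *row* and *column* vertices. It has two distinct *terminals*, and every vertex lies on a simple path between them. Each vertex carries a tame tensor with one leg per incident edge, and each terminal has an additional *output* leg. Column vertices carry diagonal tensors of even order on $\mathbb R^q$.

Place a copy of $G$ on each edge. Contract its row index at the row vertex and its column index at the column vertex. Wick order the result and multiply by $q^{-(|\alpha|-2)/2}$. This gives a random matrix $[\alpha]$, indexed by the two output legs.

After any vertex is deleted from a network, every remaining component contains a terminal. A network is *serial* if some interior (non-terminal) vertex separates the terminals, and *primitive* otherwise. A serial network has a connected interior and no edge between its terminals.

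A *row–column network* has a row vertex as first terminal and a column vertex as second. For these, a signed permutation of the columns of $G$ acts in the same way on the columns $[\alpha]_j$. Let $\mathcal S$ and $\mathcal P$ be the finite sums of serial and of primitive row–column networks. Let $\bar{\mathcal S}$ and $\bar{\mathcal P}$ be their closures in the seminorm

$$|||U|||=\limsup q^{-1}(E\|U\|_F^2)^{1/2}.$$

These spaces are stable under left multiplication by bounded matrices. By Section A.1, networks can be joined in two ways.

* *In series.* The matrix product $q^{-(k-1)/2}[\alpha_1]\diamond\dots\diamond[\alpha_k]$ is a serial network if $k\ge2$.
* *In parallel.* Let $T$ be tame, with one output leg and an odd number $d\ge3$ of input legs. For row–column networks $\alpha_i$, the matrix with columns $T\big[[\alpha_1]_j\diamond\dots\diamond[\alpha_d]_j\big]$ is a primitive network.

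When $[\alpha]$ and $[\beta]$ are multiplied, each term of Wick's formula defines a *pairing* of legs of $\alpha$ with legs of $\beta$. It pairs the corresponding ends of matched edges, and the output legs that the product contracts. We use the following terms.

* Two vertices are *partners* if some of their legs are paired together. A *cluster* is a connected component of this relation.
* A vertex is *touched* if it has a partner, and *open* if it has an unpaired leg.
* Two partners are *twins* if all legs of each are paired with the other.
* A pairing *saves $s$* if the contraction of all vertex tensors has Frobenius norm $O(q^{(|\alpha|+|\beta|-s)/2})$. Savings are defined likewise for clusters, and they add.

If a touched vertex is not open, then all its neighbours are touched.

**Lemma A.2.** *(a) Order the vertices in any way. Each vertex that has a leg paired with an earlier vertex, and a leg not so paired, saves one.*

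*(b) A cluster with at least two vertices saves one unless it is a pair of twins.*

*(c) A cluster of $k$ column vertices with an unpaired leg saves $k-1$.*

*Proof.* Contract the tensors one at a time. A vertex as in (a) acts through a bounded flattening. Any other vertex multiplies the norm by at most its Frobenius norm $O(\sqrt q)$. For (b), put two partners first, with the second having a leg not paired to the first. In (c) the contraction is a diagonal tensor, of norm $\sqrt q$. □

The expectation $E\langle[\alpha],[\beta]\rangle$ is a sum over pairings of all legs. By (b), a pairing contributes $O(q^{3/2})$ unless all vertices are twins. In that case it is an isomorphism that preserves the terminals. Hence

$$E\langle U,U'\rangle=o(q^2)\qquad\text{for }U\in\bar{\mathcal S},\ U'\in\bar{\mathcal P}. \tag{A.2}$$

In a matrix product $[\alpha][\beta]$, call the two contracted terminals *inner* and the other two *outer*.

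**Lemma A.3.** *A nonempty matching contributes $O(1)$ to $q^{-1}[\alpha][\beta]$, in $L^2$ Frobenius norm, except in the following case. There are vertices $v\in\alpha$ and $v'\in\beta$, each separating or outer, and the matching is an isomorphism from the part of $\alpha$ between its inner terminal and $v$ onto the part of $\beta$ between its inner terminal and $v'$.*

*Moreover, $q^{-1}E\,UU^{\rm T}$ is bounded for every finite sum $U$ of row–column networks.*

*Proof.* A pairing that saves $s$ contributes $O(q^{1-s/2})$. Suppose that it does not save two. The inner terminal of $\alpha$ is touched and the outer one is open. By connectedness, some $v\in\alpha$ is both touched and open, and so is some $v'\in\beta$.

If $v$ had a partner other than $v'$, an order ending in $v,v'$ would save two. The same holds with their roles exchanged. So $\{v,v'\}$ is a cluster, and it saves one. All other touched vertices are therefore twins.

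The twins in $\alpha$ form a union of components of $\alpha-v$ that avoids the outer terminal. If there are none, no edge is matched. Otherwise they form exactly the component of the inner terminal, and $v$ is separating or outer. The same holds in $\beta$, which proves the first claim.

For the second claim, it remains to bound the full isomorphisms in $q^{-1}E[\alpha][\beta]^{\rm T}$. Each is the product of $q^{-(|\alpha|-1)}$, of $|\alpha|-1$ inner products of twins, and of the contraction of the two row terminals. The inner products are $O(q)$, and the contraction is tame. □

### A.3. The spectral step

An odd function $\eta$ acts on matrices by replacing each singular value $s$ with $\sqrt q\,\eta(s/\sqrt q)$. This action has the same Lipschitz constant as $\eta$ in Frobenius norm.

Let $\mathcal F$ be the smallest class of $O(1)$-Lipschitz maps of $\mathbb R^{m\times q}$ that contains the identity and is closed under:

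* sums, and left multiplication by bounded matrices;
* application of odd $O(1)$-Lipschitz functions $\eta$;
* limits with $\|\Psi(R)-\Psi_k(R)\|_F\le\epsilon_k\|R\|_F$, where $\epsilon_k\to0$ does not depend on $q$.

All these maps commute with right multiplication by orthogonal matrices.

**Proposition A.4.** *Let $R\in\bar{\mathcal P}$ satisfy $\|q^{-1}ERR^{\rm T}-\Sigma\|_*=o(q)$, with $\Sigma\succeq0$ bounded. Let $R^\circ$ have i.i.d. $N(0,\Sigma)$ columns, and let $\Psi,\Psi'\in\mathcal F$.*

*(a) $\|E\Psi(R)\Psi'(R)^{\rm T}-E\Psi(R^\circ)\Psi'(R^\circ)^{\rm T}\|_*=o(q^2)$.*

*(b) If $E\Psi(R^\circ)R^{\circ\rm T}=0$, then $\Psi(R)\in\bar{\mathcal S}$.*

*Proof.* First let $R\in\mathcal P$ and $\Sigma=q^{-1}ERR^{\rm T}$. The matrix $R^\circ$ is a one-edge network, so Steps 1 and 2 apply to it as well.

*Step 1: a product formula.* Write
$$\tilde R=q^{-1/2}\begin{pmatrix}0&R\\R^{\rm T}&0\end{pmatrix},\qquad |Y|=\limsup\,(E\|Y\|_F^2/q)^{1/2}.$$
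A *coefficient* is a bounded deterministic matrix $C=\mathrm{diag}(A,tI_q)$. By the column symmetry,

$$\mathcal E(C):=E\tilde RC\tilde R=\mathrm{diag}\big(t\Sigma,\ q^{-1}\mathrm{tr}(A\Sigma)I_q\big).$$

A *word* of length $k$ is $[C_0,\dots,C_k]=C_0\tilde R\diamond C_1\tilde R\diamond\dots\diamond C_{k-1}\tilde RC_k$. Its blocks are $q^{-1/2}$ times sums of chains of $k$ primitive networks.

The separating vertices of such a chain are its junctions. So an exceptional matching in Lemma A.3 matches the last $i$ links of one chain, link by link, with the first $i$ links of the other. Summing over all link-by-link matchings gives

$$[C_0,\dots,C_k][C_0',\dots,C_l']=\sum_{i=0}^{\min(k,l)}[C_0,\dots,C_{k-i-1},E_i,C'_{i+1},\dots,C'_l]+O(1) \tag{A.3}$$

in $L^2$ Frobenius norm. Here $E_0=C_kC_0'$ and $E_i=C_{k-i}\mathcal E(E_{i-1})C_i'$. This is the multiplication rule of an operator-valued semicircular element [21]; related identities for graph matrices appear in [5, 18].

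Call the sum in (A.3) the *formal product*. Its coefficients depend on $R$ only through $\Sigma$. Words of positive length have mean zero. Hence the expected product of two words is the same for $R$ and $R^\circ$, up to $O(1)$ in Frobenius norm.

*Step 2: approximation.* We claim that for each $\Psi\in\mathcal F$ and $\epsilon>0$, one sum of words approximates $\widetilde{\Psi(\cdot)}$ within $\epsilon$ in $|\cdot|$, at both $R$ and $R^\circ$. Only closure under $\eta$ needs proof. Since $\eta$ is Lipschitz, it suffices to approximate $\eta(Y)$, where $Y=\tilde U$ is a sum of words.

Let $Y_0=I$, and let $Y_{k+1}$ be the formal product of $Y$ and $Y_k$. Then $|YY_k-Y_{k+1}|=0$. Give a word of length $l$ the weight $\omega^l\prod\|C_i\|_2$, where $\omega^2$ bounds the norm of $\mathcal E$. Each term of (A.3) has weight at most the product of the two weights. When the left factor is a word of $Y$, the number of terms is bounded independently of $k$. By (A.3), the seminorm of a word is at most a constant times its weight. Thus $|Y_k|\le C^{k+1}$.

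Let $\Pi$ be the spectral projection of $Y$ onto $\{|t|>2C\}$. Then $|\Pi Y_k|\le(2C)^{-1}|\Pi Y_{k+1}|$, and iterating gives $|\Pi Y_k|=0$. In particular $|\Pi Y|=0$, so $|\Pi\eta(Y)|=0$. Since $(I-\Pi)Y$ is bounded, induction gives $|Y_k-(I-\Pi)Y^k|=0$. For any polynomial with bounded coefficients, therefore,

$$\Big|\eta(Y)-\sum c_kY_k\Big|\le C'\limsup\sup_{|t|\le2C}\Big|\eta(t)-\sum c_kt^k\Big|.$$

Bernstein polynomials of $\eta$ make the right side arbitrarily small. This proves the claim, and (a) follows from Step 1.

*Step 3: the linear term.* The approximation to $\Psi(R)$ has the form $AR+S$ with $S\in\mathcal S$. At $R^\circ$, words of length $k$ lie in the $k$th Wiener chaos. Let $J_1$ be the projection onto the first chaos. Since $|||AR|||=|||AR^\circ|||$, we obtain

$$\mathrm{dist}(\Psi(R),\mathcal S)\le|||J_1\Psi(R^\circ)|||. \tag{A.4}$$

*Step 4: closure.* For general $R$, take $R'\in\mathcal P$ with $|||R-R'|||\le\epsilon$. Its column covariance $\Sigma'$ satisfies $\|\Sigma-\Sigma'\|_*\le C\epsilon q$ for large $q$. The Powers–Størmer inequality [19] states that $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_*$. So the two Gaussian models can be coupled within $C\sqrt\epsilon$. By Lipschitz continuity, (a) and (A.4) extend to $R$.

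Finally, by equivariance, $E\Psi(R^\circ)R^{\circ\rm T}=0$ implies $J_1\Psi(R^\circ)=0$. This proves (b). □

### A.4. The column step

**Lemma A.5.** *Let $Y$ be a finite sum of row–column networks, each serial or a single edge, and put $\Sigma_Y=EY_1Y_1^{\rm T}$. Let $T$ be tame, with at least one output leg and $d\ge1$ input legs. Let $\Phi$ be smooth, with $\sup\|\nabla\Phi\|_F+\sup\|\nabla^2\Phi\|_F=O(\sqrt q)$. Then*

$$E\langle\Phi(Y_1),T[Y_1^{\diamond d}]\rangle=E\langle\nabla\Phi(Y_1),T'[Y_1^{\diamond(d-1)}]\rangle+O(\sqrt q),$$

*where $T'$ is obtained by multiplying the first input leg of $T$ by $\Sigma_Y$ and making it an output leg. The error depends on $\Phi$ only through the stated bound.*

*Proof.* In this proof we allow more general *diagrams*. They are evaluated like networks and have a column terminal $c$. They may have any number of output legs at row vertices, and we drop the path and parity conditions.

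*Step 1: integration by parts.* Fix an edge $e$ of a diagram $\alpha$. Integrating by parts in the variable on $e$ and applying Wick's formula gives

$$E\langle\Phi(Y_j),[\alpha]_j\rangle=\sum_\beta\sum_\pi E\langle\nabla\Phi(Y_j),[\alpha,\beta,\pi]_j\rangle. \tag{A.5}$$

Here $\beta$ runs over the summands of $Y$, and $\pi$ over the matchings in which $e$ is matched. The tensor $[\alpha,\beta,\pi]_j$ is the term of $\pi$ in $[\alpha]_j\otimes[\beta]_j$. Let $o'$ and $c'$ be the row and column terminals of $\beta$.

The expectations do not depend on $j$. To treat all $j$ together, pair the output legs of $c$ and $c'$, and give $c$ an extra unpaired leg. By Cauchy–Schwarz, a term whose pairing saves $s$ is $O(q^{2-s/2})$. So terms that save three are $O(\sqrt q)$.

Suppose that $e$ is incident to a row vertex $o$ with an output leg, and that the pairing does not save three. The cluster of $c$ saves at least one. So do the row vertices, by putting $o$ last. By Lemma A.2, the cluster of $c$ is then $\{c,c'\}$, all other touched column vertices are twins, and the row vertices do not save two. If a row vertex of $\alpha$ other than $o$ had a partner that is not its twin, we could put these two first and $o$ last, and save two. Hence

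$$\text{every touched vertex of }\alpha\text{ other than }o\text{ and }c\text{ is a twin.} \tag{A.6}$$

*Step 2: two output vertices.* Suppose that $\alpha$ has two row vertices with output legs, joined by a simple path that avoids $c$. Let $o$ be one of them, and let $e$ be the first edge of the path. Under (A.6), each successive vertex of the path would be a twin. This is impossible because the last one is open. So every term saves three, and (A.5) is $O(\sqrt q)$. This step uses only the bound on $\nabla\Phi$.

*Step 3: the main terms.* Expand $T[Y_j^{\diamond d}]$ into diagrams $\alpha$, each joining summands $\alpha_1,\dots,\alpha_d$ of $Y$ in parallel between $o$ and $c$. Let $e$ be an edge of $\alpha_1$ at $o$. Consider a term of (A.5) that does not save three.

The graph $\beta-c'$ is connected and contains a touched vertex. Follow a path in it from $o'$ to the first touched vertex $v$. Then $v$ is open, so (A.6) shows that its only partner is $o$. If $o$ had another partner, an order ending in $o,v$ would save two among the rows. Hence $\{o,v\}$ is a cluster.

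Suppose that $v\ne o'$. Merge $o$ with $v$, which gives a tame tensor because both are open. Merge $c$ with $c'$, and replace each pair of twins by its inner product, which is $O(q)$. The result is $O(1)$ times a correctly normalized diagram. In it, $o'$ and the merged row vertex have output legs and are joined by a path avoiding $c$. Step 2, applied to $\nabla\Phi$, shows that this term is $O(\sqrt q)$.

Suppose that $v=o'$. If $\alpha_1$ is a single edge, its match joins $o'$ to $c'$, so $\beta$ is a single edge. Otherwise $e$ ends at an interior vertex of $\alpha_1$, whose twin is interior to $\beta$. Both networks are then serial. Their interiors are connected, so they consist of twins and are mapped onto each other. In both cases $\pi$ is a complete matching between $\alpha_1$ and $\beta$.

The sum over all complete matchings between $\alpha_1$ and $\beta$ gives $E[\alpha_1]_j[\beta]_j^{\rm T}$. Summing over $\alpha_1$ and $\beta$ gives $\Sigma_Y$. □

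**Proposition A.6.** *Let $W\in\bar{\mathcal S}$ be equivariant under permutations of the columns of $G$. Suppose that $\|q^{-1}EWW^{\rm T}-\Sigma\|_*=o(q)$, with $\Sigma\succeq0$ bounded. Put $Y_j=(W_j,G_j)$ and $Y^\circ=(w,z)\sim N(0,\mathrm{diag}(\Sigma,I))$.*

*(a) The Wasserstein distance of order two between $Y_1$ and $Y^\circ$ is $o(\sqrt q)$.*

*(b) If $\psi$ is an odd $O(1)$-Lipschitz map into $\mathbb R^m$ and $E\psi(Y^\circ)w^{\rm T}=0$, then $(\psi(Y_j))_{j\le q}\in\bar{\mathcal P}$.*

*Proof.* First let $W\in\mathcal S$ have column covariance $\Sigma$. Lemma A.5 then applies with $\Sigma_Y=\mathrm{diag}(\Sigma,I)$.

(a) Let $F$ be $\sqrt q$ times the $\epsilon$-smoothing of a 1-Lipschitz function. With $Y^\circ$ independent of $G$, put $Y(t)=\sqrt t\,Y_1+\sqrt{1-t}\,Y^\circ$. Then

$$2\frac d{dt}EF(Y(t))=t^{-1/2}E\langle\nabla F(Y(t)),Y_1\rangle-E\langle\nabla^2F(Y(t)),\Sigma_Y\rangle .$$

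Condition on $Y^\circ$ and apply Lemma A.5 with $T=I$. By (A.1), the right side is $O(\sqrt q)$ uniformly in $t$. So the Wasserstein distance of order one is at most $C\epsilon\sqrt q+C_\epsilon$, and is therefore $o(\sqrt q)$. Hypercontractivity gives $E\|Y_1\|^4=O(q^2)$, and Hölder's inequality gives (a).

(b) Replace $\psi$ by $\psi_\epsilon$, at a cost of $O(\epsilon)$ in $|||\cdot|||$. Put $T_d=E\nabla^d\psi_\epsilon(Y^\circ)/d!$, which vanishes for even $d$. It is tame, by Lemma A.1 applied to $\psi\circ(\Sigma_Y+\epsilon^2I)^{1/2}$. We claim that for fixed $N$,

$$E\Big\|\psi_\epsilon(Y_1)-\sum_{d\le N}T_d[Y_1^{\diamond d}]\Big\|^2=E\Big\|\psi_\epsilon(Y^\circ)-\sum_{d\le N}T_d[(Y^\circ)^{\diamond d}]\Big\|^2+o(q). \tag{A.7}$$

Expanding the squares gives three kinds of terms.

* The squared norm of $\psi_\epsilon$ is handled by (a).
* A cross term equals $\langle E\nabla^d\psi_\epsilon(Y_1),T_d\Sigma_Y^{\otimes d}\rangle+O(\sqrt q)$, by $d$ applications of Lemma A.5. By (a) and (A.1), we may replace $Y_1$ by $Y^\circ$ with error $o(q)$.
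* In $E\langle T_d[Y_1^{\diamond d}],T_{d'}[Y_1^{\diamond d'}]\rangle$, only isomorphisms contribute more than $O(\sqrt q)$, as in (A.2). The parallel branches are the edges between the terminals and the components of the interior, so isomorphisms map branches to branches. The sum over all branch-to-branch matchings is exactly the Gaussian value.

This proves (A.7). The sum on its right side is the truncated chaos expansion of $\psi_\epsilon(Y^\circ)$. The expectation there is at most $CE\|\nabla\psi_\epsilon(Y^\circ)\|_F^2/N\le Cq/N$.

The terms with $d\ge3$ lie in $\mathcal P$. The linear term is $AW+A'G$, with $A'G\in\mathcal P$. Letting $N\to\infty$ and then $\epsilon\to0$ gives

$$\mathrm{dist}\big((\psi(Y_j))_j,\mathcal P\big)\le\limsup q^{-1/2}\|J_w\psi(Y^\circ)\|_{L^2},$$

where $J_w$ projects onto linear functions of $w$. This bound and (a) extend to $W\in\bar{\mathcal S}$ by the coupling in Step 4 of Proposition A.4. Under the hypothesis of (b), the right side is zero. □

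### A.5. Proofs

Put $\mu=1/(2K)$. In the next two proofs we subtract $\mu\|u\|^2/2$ from $g$ and add $\mu\|U\|_F^2/2$ to $f$, so that both are $\mu$-strongly convex. This changes neither $\mathcal L$ nor, by (2.2), the cost of a matched pair. In (2.6) it replaces $(\Gamma_1,\Gamma_2)$ by $(\Gamma_1+\mu I,\Gamma_2-\mu I)$.

**Proof of Theorem 2.2.** (a) Write $u_*=u(w,\xi)$ and $U_*=U(R)$. Put

$$a_*=\chi w,\qquad b_*=u_*-a_*,\qquad \mathsf B_*=\chi R,\qquad \mathsf A_*=U_*-\mathsf B_* .$$

By (2.7) these form a matched pair. The optimality conditions in (2.6) read

$$\Gamma_2a_*-\Gamma_1b_*\in\partial g(u_*;\xi),\qquad\Gamma_1\mathsf B_*-\Gamma_2\mathsf A_*\in\partial f(U_*). \tag{A.8}$$

Take any other matched pair. Let $\mathcal C$ be the compact convex set of possible cross-covariances of $a$ and $a_*$. For $S\in\mathcal C$, make $(a,a_*)$ jointly Gaussian with $E\,aa_*^{\rm T}=S$, independent of a common $\xi$. Put $S'=E\,bb_*^{\rm T}$. By (2.2), we can give $(\mathsf B,\mathsf B_*)$ i.i.d. jointly Gaussian columns with cross-covariance $S'$. By (2.2) again, $S''=q^{-1}E\,\mathsf A\mathsf A_*^{\rm T}$ lies in $\mathcal C$.

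The map $S\mapsto S''$ is continuous, because the marginal laws are fixed and bounded continuous functions are dense in $L^2$. By Brouwer's theorem it has a fixed point. Under that coupling,

$$E\,aa_*^{\rm T}=q^{-1}E\,\mathsf A\mathsf A_*^{\rm T},\qquad E\,bb_*^{\rm T}=q^{-1}E\,\mathsf B\mathsf B_*^{\rm T}.$$

Also $E\,ba_*^{\rm T}=0$, since $a_*$ is a linear function of $a$ plus an independent centered vector. In the same way, $E\,b_*a^{\rm T}$, $E\,\mathsf A\mathsf B_*^{\rm T}$ and $E\,\mathsf A_*\mathsf B^{\rm T}$ vanish.

Now apply strong convexity with the subgradients (A.8). By these identities the expected linear terms cancel, leaving

$$\text{cost}-\text{cost}_*\ \ge\ \frac\mu2\Big(E\|a+b-u_*\|^2+q^{-1}E\|\mathsf A+\mathsf B-U_*\|_F^2\Big). \tag{A.9}$$

This proves (a).

(b) Let $L=O(1)$ be a Lipschitz constant for $\nabla f$, and for $\nabla_ug$ as a function of $(u,\xi)$. Put $c_0=L^4/\mu^3$ and

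$$\mathcal K=\{(\Gamma,\Sigma):\ \mu I\preceq\Gamma\preceq LI,\ \ 0\preceq\Sigma\preceq c_0\Gamma\}.$$

For $(\Gamma_1,\Sigma_1)\in\mathcal K$, let $J=\partial u/\partial w=(\nabla_u^2g+\Gamma_1)^{-1}$. Define

$$\chi=EJ,\qquad\Gamma_2=\chi^{-1}-\Gamma_1,\qquad\Sigma_2=\mathrm{Cov}(\chi^{-1}u-w).$$

Since $(LI+\Gamma_1)^{-1}\preceq J\preceq(\mu I+\Gamma_1)^{-1}$, we have $\mu I\preceq\Gamma_2\preceq LI$. The vector $\chi^{-1}u-w$ is odd in $(w,\xi)$ and is $L^2/\mu$-Lipschitz in $\xi$. The Gaussian Poincaré inequality gives

$$\Sigma_2\preceq c_0\big(\chi^{-1}E[J\Gamma_1J]\chi^{-1}-\Gamma_1\big)+\mu c_0I\preceq c_0\Gamma_2 .$$

The last step uses $J\Gamma_1J\preceq J-\mu J^2$ and $EJ^2\succeq\chi^2$. So we have a map of $\mathcal K$ into itself, which is continuous by dominated convergence.

Apply the same construction to $U(R)$ in $\mathbb R^{mq}$. By invariance under right rotations, the mean Jacobian and the covariance have the form $(\cdot)\otimes I_q$. This gives a continuous map $(\Gamma_2,\Sigma_2)\mapsto(\Gamma_1,\Sigma_1)$ of $\mathcal K$ into itself.

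By Brouwer's theorem the composition has a fixed point. There both mean Jacobians equal $(\Gamma_1+\Gamma_2)^{-1}$. Gaussian integration by parts gives the first two equations in (2.7), and the definitions of $\Sigma_1,\Sigma_2$ give the rest. □

**Proof of Theorem 2.1.** We first prove the theorem for smooth penalties, by following an iteration that converges to $\hat U$. We then remove the smoothness.

*Step 1: state evolution.* Assume the hypothesis of Theorem 2.2(b), and that the $\varphi_k'$ are $O(1)$-Lipschitz. Take the solution constructed above. Gradient descent shows that $U(\cdot)\in\mathcal F$.

Let $G$ consist of $(\xi_1,\dots,\xi_q)$ and $m$ additional rows $G'$. Starting from $R^0=\Sigma_2^{1/2}G'$, define

$$U^t=U(R^t),\quad W^t=\chi^{-1}U^t-R^t,\quad \bar U^t=\big(u(W_j^t,\xi_j)\big)_{j\le q},\quad R^{t+1}=\chi^{-1}\bar U^t-W^t .$$

This is an iteration of expectation consistent type [15, 20]. By (2.7), the map $\chi^{-1}U(R)-R$ sends Gaussian input of covariance $\Sigma_2$ to an uncorrelated output of covariance $\Sigma_1$. The map $\chi^{-1}u-w$ does the same with $\Sigma_1$ and $\Sigma_2$ exchanged.

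Propositions A.4 and A.6 now give, by induction, $R^t\in\bar{\mathcal P}$ and $W^t\in\bar{\mathcal S}$ for every fixed $t$. Their column covariances are $\Sigma_2$ and $\Sigma_1$, up to $o(q)$ in nuclear norm.

*Step 2: convergence.* Put $\mathsf A_t=\chi(W^{t+1}-W^t)\in\bar{\mathcal S}$ and $\mathsf B_t=\chi(R^{t+1}-R^t)\in\bar{\mathcal P}$. As in (A.8), with $\nabla g$ acting on columns,

$$\nabla f(U^t)=\Gamma_1\chi R^t-\Gamma_2\chi W^t,\qquad\nabla g(\bar U^t)=\Gamma_2\chi W^t-\Gamma_1\chi R^{t+1}.$$

Also $U^{t+1}-U^t=\mathsf A_t+\mathsf B_t$ and $\bar U^{t+1}-\bar U^t=\mathsf A_t+\mathsf B_{t+1}$. Strong monotonicity of the gradients and the orthogonality (A.2) give

$$E\langle\mathsf B_{t+1},\Gamma_1\mathsf B_{t+1}\rangle\le E\langle\mathsf A_t,\Gamma_2\mathsf A_t\rangle+o(q^2)\le(1-\mu/L)E\langle\mathsf B_t,\Gamma_1\mathsf B_t\rangle+o(q^2).$$

So $|||\mathsf B_t|||\to0$ as $t\to\infty$. We have $\bar U^t-U^t=\mathsf B_t$, and hence $\|\nabla\mathcal L(\bar U^t)\|_F\le2L\|\mathsf B_t\|_F$. By strong convexity, both $U^t$ and $\bar U^t$ tend to $\hat U$ in $|||\cdot|||$.

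Proposition A.6(a) now gives (2.4) for the pair $(a_*,b_*)$. Since $g(u;\xi)-g(0;\xi)=\int_0^1\langle\nabla_ug(su;\xi),u\rangle\,ds$, it follows that $Eg(\hat u_1;\xi_1)=Eg(u_*;\xi)+o(q)$.

Next let $\varphi$ be even, with $\varphi(0)=0$ and $\varphi'$ Lipschitz. Then $\eta(t)=\varphi(t)/t$ is odd and Lipschitz, and

$$q\sum_i\varphi\big(\sigma_i(HU)/\sqrt q\big)=\langle HU,\eta(HU)\rangle .$$

So Proposition A.4(a) gives $Ef(\hat U)=Ef(U_*)+o(q^2)$, which proves the formula for the value. It also gives (2.5) for $U_*$, first for such $\varphi$ and then, by uniform approximation, for all Lipschitz $\varphi$.

*Step 3: general penalties.* Fix $\delta>0$. Convolve each $\varphi_k$ with $N(0,\delta^2)$ and subtract its value at zero. Replace $h$ by its Moreau envelope $\min_v\{h(v)+\|\cdot-v\|^2/(2\delta)\}$, convolved with $N(0,\delta^2I)$. The new penalties satisfy the assumptions of Step 1.

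These changes alter $\mathcal L$ by at most $C\delta q^2$ and every cost by at most $C\delta q$, with $C$ independent of $\delta$. By strong convexity, they move $\hat U$ by at most $C\sqrt\delta\,q$.

A pair of cost $\mathcal V+o(q)$ is within $C\delta q+o(q)$ of the smoothed optimum. Apply (A.9) and Step 2 to the smoothed problem. Then let $q\to\infty$ and $\delta\to0$. □

**Proof of Theorem 3.1.** The reduction to denoising follows the method of [4, 14]. Write $\beta^*=(B^*,\gamma^*)$, and let $F$ be the whole penalty in (1.2). It is a norm and is $O(\sqrt n)$-Lipschitz. Let $Z$ be an independent standard Gaussian of the same shape as $\beta^*$.

*Step 1: existence.* On square integrable functions of $(\beta^*,Z)$, use the inner product $(v,v')=E\langle v,v'\rangle/n$ and its norm $|v|$. Clip the singular values of the matrix part of $Z$ at $C\sqrt q$, and the entries of its vector part at $C$, with $C$ large. By Condition 6, this shows that for each $\epsilon>0$,

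$$(Z,v)\le C_\epsilon EF(v)/n+\epsilon|v|. \tag{A.10}$$

Consider the continuous convex functional

$$\mathcal J(v)=\tfrac12\big(\sqrt{\sigma^2+|v|^2}-(Z,v)\big)_+^2+EF(\beta^*+v)/n .$$

We have $\mathcal J(0)=O(1)$. On the set $\{\mathcal J\le\mathcal J(0)\}$ we get $EF(v)=O(n)$, and then $|v|=O(1)$ by (A.10). So a minimizer $v$ exists. Put $\tau=\sqrt{\sigma^2+|v|^2}$ and $s=\tau-(Z,v)$, both of which are $O(1)$.

Optimality gives $s_+(Z-v/\tau)\in\partial F(\beta^*+v)$ almost surely. As $F$ is a norm, $EF(\beta^*+v)\le Cns_+$. Apply (A.10) to $\beta^*+v$ with small $\epsilon$, and use $(Z,\beta^*)=0$. This gives $s\ge\sigma/2-Cs_+$, so $s\ge c$.

With $\theta=\tau/s$, the optimality condition says that $\beta^*+v=\mathrm{Prox}_{\theta F}(\beta^*+\tau Z)$. Theorem 2.1 applies to the matrix part of this denoiser, and yields (3.1).

*Step 2: the risk.* Take any $\tau,\theta$ as in the theorem, and put $v^\circ=\mathrm{Prox}_{\theta F}(\beta^*+\tau Z)-\beta^*$. Define

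$$\mathcal L_0(v)=\frac n2\Big(\sqrt{\sigma^2+\|v\|^2/n}-\langle Z,v\rangle/n\Big)_+^2+F(\beta^*+v).$$

The vector $v^\circ$ is $O(1)$-Lipschitz in $(\Omega,Z)$. By Gaussian concentration and Theorem 2.1, the quantities $\|v_B^\circ\|_F^2/n$, $\|v^\circ_\gamma\|^2/n$ and $\langle Z,v^\circ\rangle/n$ are within $o_P(1)$ of $\rho_B$, $\rho_\gamma$ and $\kappa$. Likewise, $\mathcal L_0(v^\circ)$ is within $o_P(n)$ of a deterministic number.

Since $(\tau Z-v^\circ)/\theta\in\partial F(\beta^*+v^\circ)$, (3.1) shows that $\mathcal L_0$ has a subgradient of norm $o_P(\sqrt n)$ at $v^\circ$. The function $\mathcal L_0$ is convex. With probability tending to one, its bracket exceeds $\tau/(2\theta)$ within distance $c\sqrt n$ of $v^\circ$, so it is $c'$-strongly convex there. Hence, for small fixed $\delta$, with probability tending to one,

$$\mathcal L_0(v)\ge\mathcal L_0(v^\circ)+c\delta^2n\qquad\text{whenever }\|v-v^\circ\|\ge\delta\sqrt n. \tag{A.11}$$

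We use the convex Gaussian min-max theorem [22]. Let $\mathbb G,Z,Z'$ be independent standard Gaussians, and let $Q$ be continuous. Over compact sets, put

$$\Lambda=\min_v\max_x\{x^{\rm T}\mathbb Gv+Q(v,x)\},\qquad \Lambda_0=\min_v\max_x\{\|v\|\langle Z',x\rangle-\|x\|\langle Z,v\rangle+Q(v,x)\}.$$

The theorem states that $\Pr(\Lambda<t)\le2\Pr(\Lambda_0\le t)$. If the sets are convex and $Q$ is convex–concave, then also $\Pr(\Lambda>t)\le2\Pr(\Lambda_0\ge t)$.

Let $\mathbb X$ be the full design matrix. Write the loss in (1.2) at $\beta^*+v$ as $\max_x\{\langle x,\mathbb Xv-\varepsilon\rangle-\|x\|^2/2\}$, and condition on $\beta^*$ and $\varepsilon$. Let $\mathcal B$ be the ball of radius $C\sqrt n$, with $C$ large. For $v\in\mathcal B$ we may restrict $x$ to a ball of radius $C'\sqrt n$, with probability tending to one. The comparison objective is then $\mathcal L_0(v)+o_P(n)$, uniformly on $\mathcal B$.

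Let $\mathcal D$ be the set of $v\in\mathcal B$ with

$$\big|\|v_B\|_F-\sqrt{n\rho_B}\big|+\big|\|v_\gamma\|-\sqrt{n\rho_\gamma}\big|\ge3\delta\sqrt n .$$

Apply the first comparison on $\mathcal D$ and the second on $\mathcal B$. By (A.11), with probability tending to one, the minimum of (1.2) over $\mathcal D$ exceeds its minimum over $\mathcal B$. The set $\mathcal D$ contains the boundary of $\mathcal B$. By convexity, all minimizers therefore lie in $\mathcal B\setminus\mathcal D$. □

**Proof of Theorem 3.2.** Let $F$ be the norm in (3.2), and put $\mathsf d(\nu)=E_Z\,\mathrm{dist}^2(Z,\nu\partial F(B^*))$. By [2, Theorem II], recovery changes from failure to success at the statistical dimension of the descent cone, within a window of width $O(\sqrt{mq})$. By [2, Theorem 4.3], this dimension differs from $\inf_{\nu\ge0}\mathsf d(\nu)$ by at most

$$2\sup_{S\in\partial F(B^*)}\|S\|_F\big/F(B^*/\|B^*\|_F)=O(\sqrt q).$$

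It remains to compare $\inf\mathsf d$ with $N_\tau$. We do so by making the small-noise limit of [16] uniform in the dimension.

With probability tending to one, the $r$ nonzero singular values of $B^*$ are of order $\sqrt q$. Also, at most $C\sqrt\tau q^2$ entries of $DB^*$ have modulus in $(0,\sqrt\tau)$. We work on this event. Every subgradient has norm at least $F(B^*)/\|B^*\|_F\ge cq$. By Jensen's inequality $\mathsf d(\nu)\ge c^2\nu^2q^2$, while $\mathsf d(0)=mq$. So we may restrict to $\nu\le\nu_0$.

Let $F_\tau(\Delta)=(F(B^*+\tau\Delta)-F(B^*))/\tau$, and let $F_0\le F_\tau$ be the directional derivative. We claim that

$$F_\tau(\Delta)-F_0(\Delta)\le C\tau^{1/4}(q^2+\|\Delta\|_F^2). \tag{A.12}$$

For the fused term, let $x\ne0$ be an entry of $DB^*$ and $v$ the corresponding entry of $D\Delta$. It contributes at most $\lambda_2$ times

$$2|v|1\{\tau|v|>|x|\}\le2|v|1\{|x|<\sqrt\tau\}+2\sqrt\tau v^2,$$

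and zero entries contribute nothing. Cauchy–Schwarz bounds the sum as required.

For the nuclear term, write the compact singular value decomposition as $B^*=USV^{\rm T}$. Put $N_1=\tau(I-UU^{\rm T})\Delta VS^{-1/2}$ and $N_2=\tau\Delta^{\rm T}US^{-1/2}$. Then

$$B^*+\tau\Delta=(US^{1/2}+N_1)(VS^{1/2}+N_2)^{\rm T}-N_1N_2^{\rm T}+\tau(I-UU^{\rm T})\Delta(I-VV^{\rm T}).$$

Apply $\|AA'^{\rm T}\|_*\le(\|A\|_F^2+\|A'\|_F^2)/2$ to the first two terms. The nuclear contribution is then at most $\lambda_1\tau\|\Delta\|_F^2/\sigma_r(B^*)$, which proves (A.12).

Put $\Delta_\tau=\mathrm{Prox}_{\nu F_\tau}(Z)$ for $\tau\ge0$. Then $\mathsf d(\nu)=E_Z\|\Delta_0\|_F^2$ and $\|\Delta_0\|_F\le\|Z\|_F+Cq$. By strong convexity,

$$\tfrac12\|\Delta_\tau-\Delta_0\|_F^2\le\nu\,(F_\tau-F_0)(\Delta_0).$$

Hence $\big|E_Z\|\Delta_\tau\|_F^2-\mathsf d(\nu)\big|\le C\tau^{1/8}q^2$.

Finally, $\tau\Delta_\tau=\mathrm{Prox}_{\nu\tau F}(B^*+\tau Z)-B^*$. For fixed $\tau$, the quantity $q^{-2}E_Z\|\Delta_\tau\|_F^2$ concentrates in $\Omega$ and is $O(1)$-Lipschitz in $\nu$. Theorem 2.1 holds along every sequence of values $\nu\le\nu_0$, so it evaluates the mean uniformly in $\nu$. Thus $|\inf\mathsf d-N_\tau|\le C\tau^{1/8}q^2+o_P(q^2)$, and the theorem follows. □

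## References

[1] Ahn, K., Medarametla, D. and Potechin, A. (2016). Graph matrices: norm bounds and applications. arXiv:1604.03423.

[2] Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* **3** 224–294.

[3] Berthier, R., Montanari, A. and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Information and Inference* **9** 33–79.

[4] Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Annals of Statistics* **51** 2194–2220.

[5] de la Cerda, S., Potechin, A., Tulsiani, M. and Xu, J. (2026). Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.

[6] Donoho, D. and Gavish, M. (2014). Minimax risk of matrix denoising by singular value thresholding. *Annals of Statistics* **42** 2413–2440.

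[7] Donoho, D., Johnstone, I. and Montanari, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Transactions on Information Theory* **59** 3396–3433.

[8] Feige, U. and Grinberg, V. (2025). Upper bounds on the theta function of random graphs. arXiv:2506.02952.

[9] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[10] Kliesch, M., Szarek, S. J. and Jung, P. (2019). Simultaneous structures in convex signal recovery – revisiting the convex combination of norms. arXiv:1904.07893.

[11] Kothari, P. K. and Steinhardt, J. (2017). Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.

[12] Li, M., Kong, L. and Su, Z. (2021). Double fused Lasso regularized regression with both matrix and vector valued predictors. *Electronic Journal of Statistics* **15** 1909–1950.

[13] Lovig, M., Wang, T. and Fan, Z. (2025). On universality of non-separable approximate message passing algorithms. arXiv:2506.23010.

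[14] Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics* **49** 2313–2335.

[15] Opper, M. and Winther, O. (2005). Expectation consistent approximate inference. *Journal of Machine Learning Research* **6** 2177–2204.

[16] Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics* **16** 965–1029.

[17] Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C. and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory* **61** 2886–2908.

[18] Potechin, A. and Xu, J. (2026). Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064.

[19] Powers, R. T. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Communications in Mathematical Physics* **16** 1–33.

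[20] Rangan, S., Schniter, P. and Fletcher, A. K. (2019). Vector approximate message passing. *IEEE Transactions on Information Theory* **65** 6664–6684.

[21] Speicher, R. (1998). Combinatorial theory of the free product with amalgamation and operator-valued free probability theory. *Memoirs of the American Mathematical Society* **132**.

[22] Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proceedings of the 28th Conference on Learning Theory* 1683–1709.

[23] Tibshirani, R., Saunders, M., Rosset, S., Zhu, J. and Knight, K. (2005). Sparsity and smoothness via the fused lasso. *Journal of the Royal Statistical Society: Series B* **67** 91–108.

[24] Zhou, H. and Li, L. (2014). Regularized matrix regression. *Journal of the Royal Statistical Society: Series B* **76** 463–483.
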